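\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\proof}{\noindent\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$\medskip}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf Faster algorithms for the Wiener quadratic assignment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
\c{C}ela, Schmuck, Wimer and Woeginger showed that a tree of maximum Wiener index with a
prescribed degree sequence of length $r$ can be found in $O(r^2)$ time.
We reduce this to $O(r^{4/3})$, and to $O(r)$ if all degrees are $O(r^{1/3})$.
The bounds follow from a balance theorem for the Wiener maximum quadratic assignment problem
on equidistant points.

For arbitrary points, we speed up the pseudo-polynomial algorithm when weights repeat, and we
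solve the minimization version in strongly polynomial time.
The complexity of that version was left open by the same authors.
\end{abstract}

\section{Introduction}
In the \emph{Quadratic Assignment Problem} (QAP) of Koopmans and Beckmann \cite{KB}, two
$n\times n$ matrices $A$ and $B$ are given, and the sum $\sum_{i,j}A_{\pi(i)\pi(j)}B_{ij}$ is to
be optimized over all permutations $\pi$ of $\{1,\ldots,n\}$.
This paper concerns a special case that \c{C}ela, Schmuck, Wimer \& Woeginger \cite{CSWW}
introduced in order to solve an extremal problem on trees.

\subsection{The Wiener QAP}
An instance consists of non-negative integer weights $\alpha_1\le\cdots\le\alpha_n$ and integer
points $\beta_1\le\cdots\le\beta_n$.
Write $T=\sum_i\alpha_i$, which we assume to be positive, and put
$\gamma_p=\beta_{p+1}-\beta_p$ and $S_p=\alpha_{\pi(1)}+\cdots+\alpha_{\pi(p)}$.
The objective value of $\pi$ is
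\begin{equation}
\label{eq:Z}
Z_\pi ~=~ \sum_{i=1}^n\sum_{j=1}^n\alpha_{\pi(i)}\alpha_{\pi(j)}\,|\beta_i-\beta_j|
~=~ 2\sum_{p=1}^{n-1}\gamma_p\,S_p\,(T-S_p).
\end{equation}
The \emph{Wiener Max-QAP} maximizes this value and the \emph{Wiener Min-QAP} minimizes it.
We call an instance \emph{equidistant} if $\beta_i=i$ and $\alpha_i\ge1$ for all $i$.

It is shown in \cite{CSWW} that the Max-QAP is NP-hard, and that both versions are solvable in
$O(n^2T)$ time.
For equidistant instances the method of \cite{CSWW} takes $O(nT)$ time.

Our main result is an $O(T^{4/3})$ algorithm for the equidistant Max-QAP.
Section~\ref{sec:sign} rewrites this problem as one of balancing signed sums.
Section~\ref{sec:structure} proves that an optimal solution is, at every stage, almost as well
balanced as possible.
The dynamic program in Section~\ref{sec:algorithm} therefore keeps only its most balanced states.

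Section~\ref{sec:general} treats arbitrary points.
There we solve the Max-QAP in $O(qnT)$ time, where $q\le\min\{n,\sqrt{2T}+1\}$ is the number of
distinct weights.
We also solve the Min-QAP by $n$ minimum cut computations.
The authors of \cite{CSWW} asked whether the Min-QAP is NP-hard; so it is not, unless P\,=\,NP.
The case where the points occupy a fixed set of locations is covered by \c{C}ela, Deineko \&
Woeginger \cite{CDW}.

Several of our tools have precedents.
The equidistant problem is a close relative of two scheduling problems, mean squared deviation
\cite{BSC} and completion time variance, and quadratic 0-1 formulations are standard there
\cite{Kubiak}.
Polak, Rohwedder \& W\k{e}grzycki \cite{PRW} combine exchange arguments with the grouping of equal
items for the knapsack problem.
Chen \& al \cite{CLMZ}, Jin \cite{Jin} and Bringmann \cite{Bringmann} strengthen such exchange
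arguments through theorems on dense subset sums.
Closest to our approach is the work of Bringmann, Hermelin, Koana \& Shabtay \cite{BHKS}, who prune
dynamic programs for parallel machines by showing that every prefix of some optimal schedule is
balanced up to $O(p_{\max}^2)$.
Our Lemma~\ref{le:small} is an analogue of their bound.
It is of no help once some weight exceeds $\sqrt T$, and most of our work goes into that case.

\subsection{The Wiener index of a tree}
The \emph{Wiener index} of a tree \cite{Wiener} is the total distance over all unordered pairs of
vertices.
Wang \cite{Wang} asked for an algorithm that maximizes it over the trees with a given degree
sequence $d_1,\ldots,d_r$.
Shi \cite{Shi} had proved that the maximizers are caterpillars, and Zhang, Liu \& Han \cite{ZLH}
studied their structure further.
The first polynomial algorithm is the one in \cite[Theorem~5.2]{CSWW}, with running time $O(r^2)$.
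Goubko \cite{Goubko} later gave an upper bound, a heuristic and a branch-and-bound method for a
vertex-weighted version.
We know of no published improvement on $O(r^2)$.

In Section~\ref{sec:tree} we obtain the deterministic bound $O(r+\min\{r^{4/3},\Delta^3\})$, where
$\Delta$ is the largest degree.
The question in \cite{CSWW} is whether $O(r\log r)$ or even $O(r)$ is possible.
We reach linear time for $\Delta=O(r^{1/3})$, but for unrestricted degrees that question remains open.

\section{A reformulation of the equidistant case}
\label{sec:sign}
We regard the weights as the sizes of $n$ \emph{items}.
Let $a_1>\cdots>a_q$ be the distinct sizes.
The $m_j$ items of size $a_j$ form \emph{level} $j$, and
$M_j=\sum_{i>j}m_ia_i$ is the total size of the later levels.
Thus $M_0=T$ and $M_q=0$.

By \cite[Theorem~3.2]{CSWW}, every instance of the Wiener Max-QAP has an optimal permutation that is
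\emph{V-shaped}, that is, first decreasing and then increasing.
Such a permutation arises by taking the items from largest to smallest, and putting each one into the
leftmost or the rightmost free position.
We call the item \emph{positive} in the first case and \emph{negative} in the second.
A choice of signs for all items is a \emph{signing}.
Its \emph{imbalance} $D_j$ is the signed sum of the sizes in levels $1,\ldots,j$, with $D_0=0$.
Note that $|D_j-D_i|\le M_i-M_j$ for $i\le j$.

From here until the end of Section~\ref{sec:algorithm} the instance is equidistant.
We assume $q\ge2$, since otherwise all permutations are optimal.
Lay the items end to end along $[-T/2,T/2]$ in the order given by $\pi$.
If an item of size $a$ covers $[x,y]$, then
\begin{equation}
\label{eq:trapezoid}
2(x^2+y^2) ~=~ \frac{4(y^3-x^3)}{3a}+\frac{2a^2}{3}.
\end{equation}
The endpoints are the numbers $S_p-T/2$, and $S_p(T-S_p)=T^2/4-(S_p-T/2)^2$.
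Hence the left-hand side of (\ref{eq:trapezoid}), summed over all items, equals a constant minus
$2Z_\pi$.
Here and below, constants do not depend on the signing.

The levels after $j$ cover the interval from $(D_j-M_j)/2$ to $(D_j+M_j)/2$.
The cubes of its endpoints differ by $(3M_jD_j^2+M_j^3)/4$.
So the right-hand side of (\ref{eq:trapezoid}), summed over level $j$, equals a constant plus
\begin{equation}
\label{eq:level}
\left(M_{j-1}D_{j-1}^2-M_jD_j^2\right)/a_j.
\end{equation}
Adding over all levels, we find that $2Z_\pi$ equals a constant minus
\begin{equation}
\label{eq:F}
F ~=~ \sum_{j=1}^{q-1}w_jD_j^2,
\qquad\text{where}\quad w_j=M_j\left(\frac1{a_{j+1}}-\frac1{a_j}\right)>0.
\end{equation}

\begin{observation}
\label{ob:F}
Every signing that minimizes $F$ yields an optimal permutation for the equidistant Wiener Max-QAP.
\qed
\end{observation}

We call these signings \emph{optimal}.
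Since the numbers $M_l$ decrease, we have for $1\le i\le j\le q$
\begin{equation}
\label{eq:w}
M_{j-1}\left(\frac1{a_j}-\frac1{a_i}\right) ~\le~ \sum_{l=i}^{j-1}w_l
~\le~ M_i\left(\frac1{a_j}-\frac1{a_i}\right) ~\le~ \frac{M_i}{a_j} ~\le~ M_i.
\end{equation}
To \emph{flip} a set of items means to reverse their signs.
Let $\delta_l$ be the signed sum, before the flip, of the flipped items in levels $1,\ldots,l$.
The flip turns $D_l$ into $D_l-2\delta_l$, and so it changes $F$ by
\begin{equation}
\label{eq:flip}
4\sum_{l=1}^{q-1}w_l\,\delta_l\,(\delta_l-D_l).
\end{equation}

\section{Structure of optimal signings}
\label{sec:structure}
Let $\mu_j$ be the minimum of $|D_j|$ over all signings, with $\mu_0=0$.
The aim of this section is to bound $|D_j|-\mu_j$ in optimal signings.
For small items a classical pigeonhole argument suffices.

\begin{lemma}
\label{le:small}
Every optimal signing satisfies $|D_j|\le2a_1^2$ for $1\le j<q$.
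\end{lemma}
\proof
Put $a=a_1$.
Reversing all signs preserves $F$, so suppose that $D_j>2a^2$.
If the levels after $j$ contain fewer than $a$ negative items, flip a smallest positive item of levels
$1,\ldots,j$.
From its level onwards we have $D_l>a^2\ge\delta_l>0$, and (\ref{eq:flip}) is negative.

Otherwise, list the $a$ smallest positive items of levels $1,\ldots,j$, and also the $a$ largest
negative items of the later levels.
Take a list whose total size does not exceed that of the other.
Each of its $a+1$ prefix sums falls short of some prefix sum of the other list by one of the amounts
$0,\ldots,a-1$.
Two of these amounts agree, so the lists have non-empty sublists of equal total size.
Flip both sublists.
Then $0\le\delta_l\le a^2$ for all $l$, and $\delta_j>0$.
If $\delta_l>0$ and $l<j$, then all positive items of levels $l+1,\ldots,j$ are listed.
If $\delta_l>0$ and $l>j$, then all negative items of levels $j+1,\ldots,l$ are listed.
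In both cases $D_l\ge D_j-a^2>a^2$, and again (\ref{eq:flip}) is negative.
\qed

For large items we give up exact equality of the two sums, and only ask for equality on average.
The next lemma is an elementary, approximate substitute for the theorems of S\'ark\"ozy \cite{Sarkozy}
and Szemer\'edi \& Vu \cite{SV} on long progressions in subset sums.

\begin{lemma}
\label{le:sums}
Let $s$ be a positive integer, and let $V$ be a set of $6s$ integers from $\{1,\ldots,s^2\}$.
There is an integer $t$ with $0<t\le3s^3$ such that every integer $x$ with $t\le x<t+s^2$ is the
expected sum of a random subset $V'\subseteq V$ of the following kind.
The set $V'$ is supported on two outcomes, both with at least $s$ elements, and the second arises from
the first by replacing an element $u$ with an element $v$, where $u<v<u+s$.
\end{lemma}
\proof
We first choose $s$ disjoint \emph{long} pairs from $V$.
Each time we take two unused numbers whose difference is at least $s$, and is as small as possible
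subject to this.
Such numbers exist, as more than $4s$ numbers are unused.
Let $d$ be the last and hence largest difference chosen, so that $s\le d<s^2$.
No two of the remaining $4s$ numbers have a difference in $[s,d)$.

Cut $\{1,\ldots,s^2\}$ into $c=\lceil s^2/d\rceil$ blocks of at most $d$ consecutive integers.
Then $c\le s$ and $c\le2s^2/d$.
Among the remaining numbers of each block, pair the smallest with the largest, the second smallest
with the second largest, and so on.
These \emph{short} pairs have differences below $d$, and hence below $s$.
In a block with $m$ remaining numbers the differences add up to at least
$(m-1)+(m-3)+\cdots\ge(m^2-1)/4$.
By convexity, the differences of all short pairs add up to at least
\[ \frac14\left(\frac{16s^2}{c}-c\right) ~\ge~ \frac{8d-s}{4} ~\ge~ d. \]

Start from the set of the smaller members of all pairs, and let $t$ be its sum.
There are between $s$ and $3s$ pairs, so $0<t\le3s^3$.
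To \emph{raise} a pair means to replace its smaller member with its larger one.
Raising all long pairs would give a sum of at least $t+s^2>x$.
Raise them one by one, and stop just before the sum would exceed $x$.
The sum now lies in $(x-d,x]$.
Next raise the short pairs one by one, until the sum exceeds $x$.
The sets before and after the last step are the two outcomes, and suitable probabilities give them
the expected sum $x$.
\qed

For $1\le j<q$ we define
\[ s_j=\left\lceil\sqrt{2a_j}\,\right\rceil, \qquad
   k_j=\min\{q,\,j+12s_j\}, \qquad N_j=M_j-M_{k_j}. \]
The following lemma says that a large imbalance at level $j$ must be inherited from items that are
more than twice as large as $a_j$.

\begin{lemma}
\label{le:inherit}
If an optimal signing has $D_j\ge2N_j+12s_j^3$ for some $1\le j<q$, then its positive items with sizes
in $[a_j,2a_j]$ have total size less than $3s_j^3$.
\end{lemma}
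\proof
Write $s=s_j$ and $k=k_j$, and suppose that these items have total size at least $3s^3$.

Assume first that $M_k\le M_j/2$, or that the negative items after level $k$ have total size less than
$3s^3$.
In the former case $M_j\le2N_j$.
So in both cases $D_l\ge9s^3$ for all $l\ge j$.
Flip a smallest positive item of levels $1,\ldots,j$.
Its size is at most $s^2$, and from its level onwards $D_l\ge9s^3$.
Hence (\ref{eq:flip}) is negative, a contradiction.

We may thus assume that $M_k>M_j/2$, and that the negative items after level $k$ have total size at
least $3s^3$.
In particular $k=j+12s<q$.
Pick one item from each of the levels $j+1,\ldots,k$.
Some $6s$ of them have the same sign.
They form a set $V$, which we identify with its set of sizes, and Lemma~\ref{le:sums} supplies a number
$t\le3s^3$.
We build a set $U$ of items of the opposite sign, stopping as soon as its total size $x$ is at least $t$.
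\begin{itemize}
\itemsep=-0.3ex
\item If $V$ is negative, we take positive items of levels $1,\ldots,j$, smallest first.
\item If $V$ is positive, we take negative items of levels $k+1,\ldots,q$, largest first.
\end{itemize}
By our assumptions the process succeeds and uses only sizes up to $s^2$.
Hence $t\le x<t+s^2\le4s^3$.
Let $V'$ be the random set that Lemma~\ref{le:sums} provides for $x$, and flip $U\cup V'$.
With $\bar\delta_l=\Ex\,\delta_l$, the expectation of (\ref{eq:flip}) is four times
\begin{equation}
\label{eq:expected}
\sum_{l=1}^{q-1}w_l\Var\delta_l ~-~ \sum_{l=1}^{q-1}w_l\,\bar\delta_l\,(D_l-\bar\delta_l).
\end{equation}

Consider the first sum.
The two outcomes of $\delta_l$ agree before the level of $v$.
They differ by $v$ from that level until just before the level of $u$, and by $v-u$ from then on.
Both levels come after $j$.
By (\ref{eq:w}), the first sum is at most
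\[ \frac{M_j}4\left(v^2\Big(\frac1u-\frac1v\Big)+(v-u)^2\right)
~=~ \frac{M_j}4\left((v-u)+\frac{(v-u)^2}u+(v-u)^2\right) ~<~ \frac{M_js^2}2. \]

Now consider the second sum.
The positive flipped items lie in earlier levels than the negative ones, and both groups have expected
total size $x$.
Therefore $0\le\bar\delta_l\le x$.
We claim that $D_l\ge D_j-N_j-x$ whenever $\bar\delta_l>0$.
This is clear for $j\le l\le k$.
If $l<j$, then $V$ is negative and $U$ has an item in levels $1,\ldots,l$.
So $U$ contains all positive items of levels $l+1,\ldots,j$, and $D_l\ge D_j-x$.
If $l>k$, then $V$ is positive and $U$ has an item after level $l$.
So $U$ contains all negative items of levels $k+1,\ldots,l$, and $D_l\ge D_k-x$.
This proves the claim, which gives $D_l-\bar\delta_l\ge4s^3$ whenever $\bar\delta_l>0$.

It remains to bound $\sum w_l\bar\delta_l$ from below.
Let $j\le l\le k$.
If $V$ is negative, then $\bar\delta_l$ is the expected total size of the items of $V'$ after level $l$.
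If $V$ is positive, it is the expected total size of the items of $V'$ up to level $l$.
By telescoping, $\sum_{l=j}^k(1/a_{l+1}-1/a_l)\,\bar\delta_l$ equals
\[ \Ex\sum_{y\in V'}\frac{a_j-y}{a_j} \qquad\text{or}\qquad
   \Ex\sum_{y\in V'}\frac{y-a_{k+1}}{a_{k+1}}, \]
respectively.
In either sum the numerators are at least $s$ distinct positive integers, and the denominator is at
most $a_j\le s^2/2$.
So the value is at least $1$, and $\sum_{l=j}^kw_l\bar\delta_l\ge M_k>M_j/2$.

Altogether (\ref{eq:expected}) is less than $M_j(s^2/2-2s^3)<0$.
One of the two outcomes thus decreases $F$, which contradicts optimality.
\qed

An inherited imbalance is present on a whole range of levels, and so it is expensive.
We use this to compare an optimal signing with one that balances the very large items as well as
possible and then continues greedily.

\begin{theorem}
\label{th:balance}
Every optimal signing satisfies $|D_j|\le\mu_j+\rho_j$ for $1\le j<q$, where
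\[ \rho_j ~=~ 2N_j+12s_j^3+3\,T^{7/6}a_j^{1/3}M_{j-1}^{-1/2}. \]
\end{theorem}
\proof
By symmetry, suppose that $D_j>\mu_j+\rho_j$.
Put $a=a_j$, $s=s_j$, $\theta=2(T^2a)^{1/3}$ and $\sigma=\rho_j-6s^3$.
Then $\theta\ge2a$ and
\begin{equation}
\label{eq:sigma}
\sigma ~\ge~ 6s^3+\tfrac32\,\theta\sqrt{T/M_{j-1}} ~\ge~ \theta.
\end{equation}
Let $h$ be the number of levels with size above $\theta$, and let $g$ be the number of levels with size
above $2a$.
Then $0\le h\le g<j$.
For $l\ge h$ put $c_l=\max\{0,\,\mu_h-(M_h-M_l)\}$.
Every signing has $|D_l|\ge c_l$, so $\mu_l\ge c_l$.
Lemma~\ref{le:inherit} yields for $g\le l\le j$
\begin{equation}
\label{eq:high}
D_l ~\ge~ D_j+(M_l-M_j)-6s^3 ~>~ c_j+(M_l-M_j)+\sigma ~\ge~ c_l+\sigma.
\end{equation}
Since $D_0=0$, this also shows that $g\ge1$.

We construct a second signing, with imbalances $D'_l$ and value $F'$.
On the first $h$ levels it attains $|D'_h|=\mu_h$.
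The other items are handled from largest to smallest, and each receives the sign opposite to that of
the current signed sum (either sign if the sum is zero).
An item of size $b$ turns an absolute sum $y$ into $|y-b|\le\max\{y-b,b\}$.
By induction, for $h\le i<q$ and $l\ge i$,
\begin{equation}
\label{eq:greedy}
|D'_l| ~\le~ \max\{\,|D'_i|-(M_i-M_l),~a_{i+1}\}.
\end{equation}
With $i=h$ we get $|D'_l|\le\max\{c_l,\theta\}$ for $l\ge h$.
In particular $|D'_j|\le\mu_j+\theta<D_j$.
With $i=j$ we then get $|D'_l|\le\max\{|D_l|,a\}$ for $l\ge j$.

We now bound $F'-F=\sum_lw_l\big((D'_l)^2-D_l^2\big)$ on three ranges, using (\ref{eq:w}).
\begin{itemize}
\itemsep=-0.3ex
\item
For $l<h$ we have $(D'_l)^2\le T^2$.
The weights $w_l$ of this range add up to at most $T/\theta$.
\item
For $\max\{h,1\}\le l<j$ we have $(D'_l)^2\le c_l^2+\theta^2\le D_l^2+\theta^2$, and the weights add up
to at most $T/a$.
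On the subrange $g\le l<j$, inequality (\ref{eq:high}) saves a further $\sigma^2$.
The weights of this subrange add up to at least $M_{j-1}/(2a)$, because $a_g>2a$.
\item
For $l\ge j$ we have $(D'_l)^2\le D_l^2+a^2$, and the weights add up to at most $M_j\le M_{j-1}$.
\end{itemize}
As the first signing is optimal,
\[ 0 ~\le~ F'-F ~\le~ \frac{T^3}{\theta}+\frac{\theta^2T}{a}-\frac{\sigma^2M_{j-1}}{2a}+a^2M_{j-1}. \]
Since $aT^2/\theta=\theta^2/8$, this rearranges to $\sigma^2\le\frac94\theta^2T/M_{j-1}+2a^3$.
But $2a^3\le s^6$, so we have a contradiction to (\ref{eq:sigma}).
\qed

\section{An algorithm for the equidistant case}
\label{sec:algorithm}
The running time will be governed by the sum of the bounds from Section~\ref{sec:structure}.

\begin{lemma}
\label{le:total}
We have $\sum_{j=1}^{q-1}\min\{T,\rho_j\}=O(T^{4/3})$.
\end{lemma}
\proof
Fewer than $T^{1/3}$ levels have $a_j>T^{2/3}$, and each contributes at most $T$.
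On the other levels $s_j=O(T^{1/3})$, and we sum the three terms of $\rho_j$ separately.
Any item is counted in $O(T^{1/3})$ of the numbers $N_j$, so these add up to $O(T^{4/3})$.
Next, $s_j^3=O(a_j^{3/2})=O(T^{1/3}a_j)$, and $\sum_ja_j\le T$.

For the third term, let $X$ be a power of two and consider the levels with $X/2<M_{j-1}\le X$.
Their sizes are distinct and add up to at most $X$, so there are at most $\sqrt{2X}$ of them.
H\"older's inequality gives $\sum a_j^{1/3}\le(2X)^{1/3}X^{1/3}$ over these levels, and hence
$\sum a_j^{1/3}M_{j-1}^{-1/2}=O(X^{1/6})$.
The sum over all powers of two $X\le2T$ is $O(T^{1/6})$.
Multiplication by $3T^{7/6}$ gives $O(T^{4/3})$.
\qed

Put $R_j=\min\{T,\,2a_1^2,\,\lceil\rho_j\rceil\}$, or any integer upper bound on this number that is
within a constant factor.
By Lemma~\ref{le:small} and Theorem~\ref{th:balance}, every optimal signing has
$|D_j|\le\mu_j+R_j$.
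Lemma~\ref{le:total} and $q\le a_1$ give
\begin{equation}
\label{eq:R}
\sum_{j=1}^{q-1}R_j ~=~ O\big(\min\{T^{4/3},\,a_1^3\}\big).
\end{equation}

The dynamic program does not need to know the numbers $\mu_j$.
It maintains sets $X_j$ of imbalances with costs $f_j$, starting from $X_0=\{0\}$ and $f_0(0)=0$.
Say that $D\in X_{j-1}$ is a \emph{predecessor} of an integer $E$ if
\[ |E-D|\le m_ja_j \qquad\text{and}\qquad E-D\equiv m_ja_j \pmod{2a_j}. \]
These conditions say precisely that some choice of signs on level $j$ leads from $D$ to $E$.
For $j=1,\ldots,q-1$, let $\nu_j$ be the smallest absolute value of an integer that has a predecessor.
The set $X_j$ consists of all $E$ that have a predecessor and satisfy $|E|\le\nu_j+R_j$.
For these we put
\begin{equation}
\label{eq:dp}
f_j(E) ~=~ w_jE^2+\min\{f_{j-1}(D):~D\text{ is a predecessor of }E\}.
\end{equation}
At the end we take a state of $X_{q-1}$ with minimum cost and trace back its predecessors.
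The signs on level $q$ do not affect $F$.

\begin{theorem}
\label{th:equi}
The equidistant Wiener Max-QAP can be solved deterministically in
$O(T+\min\{T^{4/3},\alpha_n^3\})$ time on a RAM with words of $O(\log T)$ bits.
\end{theorem}
\proof
Every value $f_j(E)$ equals $\sum_{l\le j}w_lD_l^2$ for some signing with $D_j=E$.
Moreover $\nu_j\ge\mu_j$.
Fix an optimal signing.
If its imbalance $D_{j-1}$ lies in $X_{j-1}$, then $D_j$ has a predecessor and
$|D_j|\le\mu_j+R_j\le\nu_j+R_j$.
By induction, $D_j\in X_j$ and $f_j(D_j)\le\sum_{l\le j}w_lD_l^2$ for all $j<q$.
So the algorithm finds an optimal signing, and Observation~\ref{ob:F} applies.

The levels are found by counting sort in $O(T)$ time.
Each of the $O(\sqrt T)$ numbers $R_j$ takes $O(\log T)$ time, with roots computed by binary search.
Put $R_0=0$, so that $|X_j|\le2R_j+2$ for all $j$.
For each $D\in X_{j-1}$, one division with rounding gives its successor of least absolute value.
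This determines $\nu_j$.
We then list the integers $E$ with $\nu_j\le|E|\le\nu_j+R_j$ in increasing order.
We distribute them, and also the sorted set $X_{j-1}$, into $2a_j$ buckets according to the congruence
condition.

Within one bucket, the minimum in (\ref{eq:dp}) ranges over the window $[E-m_ja_j,\,E+m_ja_j]$, which
moves to the right as $E$ grows.
All these minima are found in linear time by the standard double-ended queue, which holds those
elements of the window that are cheaper than all later ones.
Stage $j$ therefore takes $O(a_j+R_{j-1}+R_j)$ time, and (\ref{eq:R}) gives the total.

It remains to check the size of the numbers.
The left-hand side of (\ref{eq:trapezoid}) is the integer $(x+y)^2+(y-x)^2$.
Summing (\ref{eq:level}) over the first $j$ levels thus shows that
$\sum_{l\le j}w_lD_l^2-M_jD_j^2/a_{j+1}$ is a constant plus an integer.
So any two values of $f_j$ differ by a multiple of $1/a_{j+1}$, and by (\ref{eq:w}) they are at most
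$T^3$.
If we subtract the smallest value after each stage, all numbers are fractions with $O(\log T)$ bits.
\qed

The exponent $4/3$ cannot be lowered by sharpening Theorem~\ref{th:balance} alone.

\begin{observation}
\label{ob:tight}
There are instances with arbitrarily large $T$ in which every optimal signing satisfies
$\sum_{j<q}(|D_j|-\mu_j)=\Omega(T^{4/3})$.
\end{observation}
\proof
Let $m$ be large and $b=4m^2$.
Take one item of each of the sizes $3b,\,b+2m,\,b+2m-1,\ldots,b+1$, and $mb$ items of size $1$.
Then $T=\Theta(m^3)$ and $q=2m+2$.
We have $w_1=O(m)$, $w_{q-1}=\Theta(m^3)$, and $w_l=O(1/m)$ in between.
Hence every signing has $F=w_{q-1}D_{q-1}^2+O(m^6)$.
Making levels $2,\ldots,m+2$ negative and all others positive gives $D_{q-1}=3m^2-2m$.
So an optimal signing has $|D_{q-1}|\le3m^2+O(m)$.

Let $z_l$ be the sum of the signs on levels $2,\ldots,l$.
Then $D_{q-1}=(\pm3+z_{q-1})\,b+\sum_{l=2}^{q-1}z_l$, and $z_{q-1}$ is even.
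It follows that $\sum_{l=2}^{q-1}|z_l|\ge m^2-O(m)$.
Finally $|D_l|\ge b|z_l|-O(m^2)$, whereas greedy signing shows that $\mu_l\le3b$.
The sum in question is therefore $\Omega(m^4)$.
\qed

\section{Maximizing the Wiener index of a tree}
\label{sec:tree}
Let $d_1,\ldots,d_r$ be positive integers with sum $2r-2$, of which $d_1\le\cdots\le d_n$ are those that
exceed $1$.
If $n\le1$ there is only one tree, so let $n\ge2$.
By the theorem of Shi \cite{Shi}, every tree of maximum Wiener index with these degrees is a
caterpillar, which means that its $n$ non-leaves form a path.
Conversely, every order $\pi$ of the degrees $d_1,\ldots,d_n$ along a path defines such a caterpillar.
Put $\alpha_i=d_i-1$ and $\beta_i=i$.
This is an equidistant instance with $T=r-2$.

An edge of a tree contributes to the Wiener index the product of the numbers of vertices on its two
sides.
Each of the $r-n$ pendant edges contributes $r-1$.
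The $p$th edge of the path has $S_p+1$ vertices on one side and $T-S_p+1$ on the other.
The Wiener index of the caterpillar is therefore
\[ (r-n)(r-1)+\sum_{p=1}^{n-1}(S_p+1)(T-S_p+1) ~=~ (r-1)^2+\tfrac12Z_\pi. \]
The caterpillar can be built from $\pi$ in $O(r)$ time, and Theorem~\ref{th:equi} yields the following.

\begin{theorem}
\label{th:tree}
Given a degree sequence with $r$ terms and largest term $\Delta$, a tree of maximum Wiener index with
these degrees can be constructed deterministically in $O(r+\min\{r^{4/3},\Delta^3\})$ time.
This is always $O(r^{4/3})$, and it is $O(r)$ if $\Delta=O(r^{1/3})$.
\qed
\end{theorem}

\section{Arbitrary point sets}
\label{sec:general}
In this section the points are arbitrary, weights may be zero, and we count arithmetic operations.
We write $\varphi(S)=S(T-S)$ and $\gamma_0=\gamma_n=0$, so that $Z_\pi=2\sum_p\gamma_p\varphi(S_p)$.

\subsection{The Wiener Max-QAP}
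The sliding window of Section~\ref{sec:algorithm} still applies.
Let $n_j$ be the number of items after level $j$.
In state $(j,p,L)$ the first $j$ levels have been placed, and $p$ of their items, of total size $L$,
have gone to the left.
The value of the state is the maximum of
$\sum_{i\le p}\gamma_i\varphi(S_i)+\sum_{i\ge p+n_j}\gamma_i\varphi(S_i)$ over all such placements.
We start from $(0,0,0)$ with value $0$.

A step from $(j-1,p,L)$ to $(j,p',L')$ is possible exactly if $p\le p'\le p+m_j$ and the numbers $L-a_jp$
and $L'-a_jp'$ have a common value $\kappa$.
The step gains
\[ \sum_{i=p+1}^{p'}\gamma_i\,\varphi(\kappa+a_ji)
~+\sum_{i=p'+n_j}^{p+n_{j-1}-1}\gamma_i\,\varphi\big(\kappa+M_j+a_j(i-n_j)\big). \]
For fixed $j$ and $\kappa$, this is a function of $p'$ minus a function of $p$.
As $\varphi$ is quadratic, both functions can be evaluated in constant time from the prefix sums of
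$\gamma_i$, $i\gamma_i$ and $i^2\gamma_i$.
Hence all states with the same $j$ and $\kappa$ are handled by one pass of sliding window maxima, and a
level costs $O(nT)$ operations.
In a final state $(q,p,L)$ the term $\gamma_p\varphi(L)$ has been counted twice.
We subtract it once and take the best final state.

\begin{theorem}
\label{th:max}
The Wiener Max-QAP with $q$ distinct weights can be solved with $O(qnT)$ operations.
\qed
\end{theorem}

\subsection{The Wiener Min-QAP}
As noted in \cite{CSWW}, the Min-QAP has an optimal permutation that is \emph{pyramidal}, that is, first
increasing and then decreasing.
For completeness we give the argument, which mirrors their proof for V-shapes.
Assume first that the weights are positive and distinct and that the points are distinct.
Suppose that an optimal permutation has weights $x>y<z$ in positions $p-1,p,p+1$, with total weight $L$
to their left and $R$ to their right.
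Exchanging $x$ and $y$ changes $Z_\pi$ by $2\gamma_{p-1}(y-x)(z+R-L)$, and exchanging $y$ and $z$ changes it
by $2\gamma_p(y-z)(x+L-R)$.
Both changes are non-negative, which gives the contradiction $x+z\le0$.
The general case follows by adding $i\varepsilon$ to $\alpha_i$ and $\beta_i$ and letting $\varepsilon$ tend to zero.

We encode pyramidal permutations by 0-1 variables and apply the classical reduction of quadratic 0-1
problems to minimum cuts \cite{PR}.
Emmerich \cite{Emmerich} has used threshold variables and cuts in a similar way for a subset selection
problem on the line.

\begin{theorem}
\label{th:min}
The Wiener Min-QAP can be solved by $n$ minimum cut computations in networks with $O(n^2)$ nodes, and
hence in strongly polynomial time with $O(n^7)$ operations.
\end{theorem}
\proof
We try all $n$ positions for the index $n$.
Suppose that there are $u$ positions to its left and $v=n-1-u$ to its right.
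A pyramidal permutation is then a partition of $\{1,\ldots,n-1\}$ into indices
$\lambda_1<\cdots<\lambda_u$, placed from the left end, and indices $\lambda'_1<\cdots<\lambda'_v$, placed
from the right end.
Let $x_{ik}=1$ if $\lambda'_k<\lambda_i$, and $x_{ik}=0$ otherwise.
This is a bijection onto the $u\times v$ matrices with entries $0$ and $1$ that satisfy
\begin{equation}
\label{eq:mono}
x_{i,k+1}\le x_{ik} \qquad\text{and}\qquad x_{ik}\le x_{i+1,k}.
\end{equation}
Its inverse is given by $\lambda_i=i+\sum_kx_{ik}$ and $\lambda'_k=k+\sum_i(1-x_{ik})$.
By (\ref{eq:mono}) and telescoping,
\begin{align*}
\alpha_{\lambda_i} &= \alpha_i+\sum_{k=1}^v(\alpha_{i+k}-\alpha_{i+k-1})\,x_{ik},\\
\alpha_{\lambda'_k} &= \alpha_k+\sum_{i=1}^u(\alpha_{i+k}-\alpha_{i+k-1})\,(1-x_{ik}).
\end{align*}
For $p\le u$, the sum $S_p=\sum_{i\le p}\alpha_{\lambda_i}$ is thus an affine function of $x$ in which all
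variables have non-negative coefficients.
For $p>u$, the same holds for $S_p=T-\sum_{k\le n-p}\alpha_{\lambda'_k}$.
So in $Z_\pi=2\sum_p\gamma_p(TS_p-S_p^2)$ every product of two variables has a non-positive coefficient.

Index the variables by single letters $e,f$.
Using $x_e^2=x_e$ and $-2x_ex_f=|x_e-x_f|-x_e-x_f$, we can write $Z_\pi$ as a constant plus
\[ \sum_ec_ex_e+\sum_{\{e,f\}}c_{ef}\,|x_e-x_f| \qquad\text{with all }c_{ef}\ge0. \]
Form a network with a source, a sink and one node per variable, where $x_e=1$ means that $e$ lies on the
source side.
Join $e$ and $f$ by arcs of capacity $c_{ef}$ in both directions.
If $c_e>0$, add an arc of capacity $c_e$ from $e$ to the sink.
If $c_e<0$, add an arc of capacity $-c_e$ from the source to $e$.
For each constraint $x_e\le x_f$ in (\ref{eq:mono}), add an arc of infinite capacity from $e$ to $f$.
The finite cuts correspond to the solutions of (\ref{eq:mono}), and their capacities equal $Z_\pi$ up to
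a constant.
The network is built with $O(n^5)$ operations, and a cubic maximum flow algorithm finds a minimum cut
with $O(n^6)$ operations.
\qed

\section{Conclusions}
Optimal solutions of the equidistant Wiener Max-QAP stay close to the smallest attainable imbalance at
every level.
This lowers the time for maximizing the Wiener index under a degree sequence from $O(r^2)$ to
$O(r^{4/3})$.
We have also seen that the minimization version of the Wiener QAP, unlike the maximization version
(if P\,$\ne$\,NP), is polynomially solvable.

It remains open whether $O(r\log r)$ time suffices for all degree sequences.
By Observation~\ref{ob:tight}, a faster dynamic program will have to select its states by some criterion
other than the size of the imbalance.
It would also be interesting to improve on $O(n^2T)$ for arbitrary points and pairwise distinct weights,
and to lower the exponent in Theorem~\ref{th:min}.

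\end{document}
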